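\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ap}{\mathbf{A}}
\newcommand{\Bp}{\mathbf{B}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
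\newcommand{\hv}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\gauss}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}
\newcommand{\itv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\Rsupp}{Rsupp}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\title{How many generalized rank weight enumerators\\ determine the others?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the generalized rank weight enumerators $W^1,\dots,W^k$ of an $\FF_{q^m}$-linear $[n,k]$ code are needed to determine all of them. First, we prove that $W^1,\dots,W^{r-1}$ suffice when $k(n-k)\leq m\binom r2-3$. Then, we show that this threshold is asymptotically sharp as $m\to\infty$, uniformly in $q$ and $r\geq 2$. If $n\leq m$, $\min(k,n-k)\geq r(\log m)^3$ and $k(n-k)\geq(1+o(1))m\binom r2$, we construct two $[n,k]$ codes whose enumerators agree in every order except $r$. Finally, we deduce that for $n=m$ and $k=\lfloor n/2\rfloor$, the number of enumerators needed is $(1+o(1))\sqrt{n/2}$.
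\end{abstract}

\tableofcontents

\section{Introduction}

The weight enumerator of a linear code sorts its codewords by weight. When the weight is extended to subcodes, a code $\Cc$ of dimension $k$ has a whole list of enumerators $W^1_\Cc,\dots,W^k_\Cc$. The one of \textit{order} $r$ sorts the subcodes of dimension $r$, so that the first is equivalent to the ordinary weight enumerator. Several duality and equivalence theorems are stated for this list. It is therefore natural to ask how much of the list is needed, that is, for which $r$ the enumerator of order $r$ can contain information that the others do not.

For the Hamming metric, the weights of subcodes were studied by Wei \cite{Wei}, and Kl{\o}ve \cite{Klove} obtained MacWilliams identities for their distributions. Britz \cite{Britz} proved that the full list of enumerators is equivalent to the Tutte polynomial of the matroid of the code. Jurrius and Pellikaan \cite{JPmatroids} treat this equivalence by means of the extended weight enumerator.

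For the rank metric, the MacWilliams identities in order $1$ go back to Delsarte \cite{Delsarte}, and the enumerators of higher order are defined in \cite{JPrank}. For $\FF_{q^m}$-linear codes, Molina \cite{Molina} gives a MacWilliams identity relating the order $r$ of the dual code to the orders $0,\dots,r$ of the code. He also expresses each enumerator through certain numbers $B^r_t(\Cc)$, and computes the whole list for maximum rank distance (MRD) codes from their parameters. Gluesing-Luerssen and Jany \cite[Theorem 4.4]{GLJ} proved that the full list is equivalent to the Whitney function of the $q$-matroid of the code. For $\FF_q$-linear matrix codes, related duality results are due to Byrne, Cotardo and Ravagnani \cite{BCR} and to Imamura, Kawabuchi and Shiromoto \cite{IKS}, who also recover the rank generating function from the full list.

These results leave open how far the list can be shortened for a code which is not MRD, and we know of no earlier work that locates this point. We show that it is found by comparing $k(n-k)$ with $m\binom r2$. Table~\ref{table} collects the statements, which hold for every prime power $q$.

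\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
 & \textsc{Orders $<r$ determine} & \textsc{Two codes differ}\\
 & \textsc{all orders} & \textsc{in order $r$ only} ($n\leq m$)\\
\hline\hline
$r=2$ & $k(n-k)\leq m-3$ & $(k-2)(n-k-2)\geq m$\\
 & & and $\min(k,n-k)\geq 3$\\
 & (Theorem \ref{ThmUpper}) & (Theorem \ref{ThmTwo})\\
\hline
$r\geq2$ & $k(n-k)\leq m\binom r2-3$ & $k(n-k)\geq(1+\varepsilon_m)\,m\binom r2$, $m$ large\\
 & & and $\min(k,n-k)\geq r(\log m)^3$\\
 & (Theorem \ref{ThmUpper}) & (Theorem \ref{ThmMain})\\
\hline
\end{tabular}
\caption{Sufficient conditions for $[n,k]$ codes over $\FF_{q^m}$, where $\varepsilon_m=O(\log\log m/\log m)$}
\label{table}
\end{table}

For instance, when $n=m$ and $k=\lfloor n/2\rfloor$, the first $(1+o(1))\sqrt{n/2}$ enumerators determine the others, and hence the Whitney function and all enumerators of the dual. On the other hand, no order between $2$ and $(1-o(1))\sqrt{n/2}$ is determined by all the remaining orders together. The duals of the codes we construct also differ in order $r$. Thus, for the parameters in the right column, the order $r$ of the code cannot be removed from the MacWilliams identity of \cite{Molina}, even if one allows nonlinear formulas and all higher orders.

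Three ideas in the construction come from other subjects. We compare a split extension with a nonsplit one which splits on the relevant subspaces and quotients. This is modelled on the count of submodules in an almost split sequence by Caldero and Chapoton \cite{CC}. The triangular pattern we use is dual to the standard extremal example of an affine space of invertible matrices; see de Seguins Pazzis \cite{dSP}. Finally, we obtain the optimal constant by adapting interference alignment \cite{CJ}, in the form used by Ye and Barg \cite{YB} for the repair of Reed--Solomon codes. Our proofs do not rely on results from these four papers.

Section~\ref{SecDef} fixes the notation and recalls the formulas we take from \cite{Molina}. In Section~\ref{SecUpper}, we prove the left column of Table~\ref{table} by a divisibility argument. In Section~\ref{SecTwins}, we reduce the right column to a problem on spaces of matrices and treat the case $r=2$. Section~\ref{SecSharp} contains the construction for arbitrary $r$ and the resulting estimate for the number of enumerators needed.

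\section{Definitions}\label{SecDef}

We write $\KK=\FF_q$, $\LL=\FF_{q^m}$ and $Q=q^m$. By an $[n,k]$ \textit{code}, we mean a $k$-dimensional $\LL$-subspace of $\LL^n$, and subcodes are $\LL$-linear. Orthogonals in $\KK^n$ and $\LL^n$ refer to the standard bilinear form $\langle\cdot,\cdot\rangle$. Logarithms are natural, and $\itv ab$ is the set of integers from $a$ to $b$.

\subsection{Generalized rank weight enumerators}

For a subspace $V\subset\KK^n$, let $V_\LL$ be its $\LL$-span in $\LL^n$. The following description of the rank support agrees with the usual one by \cite[Lemma 3.2]{Molina}.

\begin{definition}[see \cite{JPrank,Molina}]
The \textit{rank support} $\Rsupp(\Dc)$ of an $\LL$-subspace $\Dc\subset\LL^n$ is the smallest subspace $V\subset\KK^n$ with $\Dc\subset V_\LL$. Its dimension is denoted by $\wt_R(\Dc)$. For a code $\Cc$, let $A^j_w(\Cc)$ be the number of subcodes $\Dc$ of dimension $j$ with $\wt_R(\Dc)=w$. The \textit{enumerator of order $j$} is
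\[ W^j_\Cc(X,Y)\defeq\sum_{w=0}^nA^j_w(\Cc)X^wY^{n-w}. \]
\end{definition}

For any $[n,k]$ code, we have $W^0_\Cc=Y^n$, and $W^j_\Cc=0$ when $j>k$.

\begin{notation}
For a subspace $U\subset\KK^n$ and for $t\in\itv0n$, we put
\[ \Cc(U)\defeq\Cc\cap(U^\perp)_\LL,\qquad B^j_t(\Cc)\defeq\sum_{\substack{U\subset\KK^n\\ \dim U=t}}\gauss{\dim_\LL\Cc(U)}{j}{Q}, \]
where the Gaussian coefficient $\gauss djQ$ counts the $j$-dimensional subspaces of $\FF_Q^d$.
\end{notation}

\begin{proposition}[{\cite[Proposition 4.4, Theorem 4.7 and Lemma 3.7]{Molina}}]\label{PropMolina}
Let $\Cc$ be an $[n,k]$ code.
\begin{enumerate}
\item $B^j_t(\Cc)=\sum_{w=0}^{n-t}\gauss{n-w}{t}{q}A^j_w(\Cc)$.
\item $W^j_\Cc(X,Y)=\sum_{t=0}^nB^j_t(\Cc)\,X^{n-t}\prod_{p=0}^{t-1}(Y-q^pX)$.
\item $\dim_\LL\Cc(U)=k-\dim_\KK U+\dim_\LL\Cc^\perp(U^\perp)$ for every subspace $U\subset\KK^n$.
\end{enumerate}
\end{proposition}

The standing assumption $n\leq m$ of \cite{Molina} plays no role in the proofs of these formulas. By items 1 and 2, knowing $W^j_\Cc$ is the same as knowing $B^j_0(\Cc),\dots,B^j_n(\Cc)$.

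\subsection{Gaussian coefficients and generating polynomials}

Since $\prod_{l\geq1}(1-q^{-l})\geq\prod_{l\geq1}(1-2^{-l})>1/4$, we have the usual estimate
\begin{equation}\label{EqGauss}
\gauss ntq<4q^{t(n-t)}.
\end{equation}
Let $\varphi_j(x)\defeq\prod_{i=0}^{j-1}(x-Q^i)$. The number of $s$-tuples spanning a given $\LL$-space of dimension $j$ is $\varphi_j(Q^s)$. Sorting the $s$-tuples of $\LL^d$ by their span, for every $s$, gives the polynomial identity
\begin{equation}\label{EqNewton}
x^d=\sum_{j=0}^d\gauss djQ\varphi_j(x).
\end{equation}
As is done for the extended weight enumerator in \cite{JPmatroids}, we gather all orders into polynomials.

\begin{definition}
For a code $\Cc$, we define two families of polynomials in $\ZZ[x]$ by
\[ \Ap^\Cc_w(x)\defeq\sum_{j\geq0}A^j_w(\Cc)\varphi_j(x),\qquad \Bp^\Cc_t(x)\defeq\sum_{j\geq0}B^j_t(\Cc)\varphi_j(x). \]
\end{definition}

\begin{lemma}\label{LemPoly}
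Let $\Cc$ and $\Cc'$ be $[n,k]$ codes and let $r\geq1$.
\begin{enumerate}
\item $\Bp^\Cc_t(x)=\sum_{\dim U=t}x^{\dim_\LL\Cc(U)}=\sum_{w=0}^{n-t}\gauss{n-w}tq\Ap^\Cc_w(x)$.
\item $\Bp^{\Cc^\perp}_{n-t}(x)=x^{t-k}\,\Bp^\Cc_t(x)$.
\item We have $W^j_\Cc=W^j_{\Cc'}$ for all $j<r$ if and only if $\varphi_r$ divides $\Bp^\Cc_t-\Bp^{\Cc'}_t$ in $\ZZ[x]$ for all $t$. This holds for $\Cc,\Cc'$ if and only if it holds for their duals.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \eqref{EqNewton} and Proposition~\ref{PropMolina}~(1). Item 2 follows from item 1 and Proposition~\ref{PropMolina}~(3). For item 3, note that $\varphi_j$ is monic of degree $j$ and is a multiple of $\varphi_r$ when $j\geq r$. The remainder of $\Bp^\Cc_t$ modulo $\varphi_r$ is thus $\sum_{j<r}B^j_t(\Cc)\varphi_j$, which gives the equivalence. The statement on duals follows from item 2, because $\varphi_r(0)\neq0$.
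\end{proof}

\section{An upper bound on the number of enumerators}\label{SecUpper}

By Lemma~\ref{LemPoly}, agreement in the orders below $r$ is a divisibility by $\varphi_r$, and the constant term of $\varphi_r$ is large. We will compare it with the coefficients of $\Ap^\Cc_w$ and $\Bp^\Cc_t$. We start with a classical property of the characteristic polynomial of a hyperplane arrangement (see \cite[Section 3.11]{Stanley} for background).

\begin{lemma}\label{LemArr}
Consider $N$ distinct linear hyperplanes in an $\LL$-space of dimension $d$. There is a polynomial $\chi\in\ZZ[x]$ of degree $d$ such that, for every $s\geq1$, the number of $s$-tuples of vectors which are not contained in any one of the hyperplanes is $\chi(Q^s)$. The coefficient of $x^{d-l}$ in $\chi$ has absolute value at most $\binom Nl$.
\end{lemma}

\begin{proof}
For $N=0$, take $\chi=x^d$. Otherwise, choose one of the hyperplanes. Let $\chi'$ be the polynomial of the $N-1$ others, and let $\chi''$ be the polynomial of their intersections with the chosen one, which form at most $N-1$ hyperplanes in dimension $d-1$. Then $\chi=\chi'-\chi''$ counts the required tuples, and the bound follows by induction from Pascal's rule.
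\end{proof}

\begin{proposition}\label{PropCoeff}
For an $[n,k]$ code $\Cc$, every coefficient of $\Ap^\Cc_w$ has absolute value less than $11\,q^{kw}$.
\end{proposition}

\begin{proof}
Put $t=n-w$. For $u\in\KK^n$, let $\ell_u$ be the linear form $\langle\cdot,u\rangle$ on $\Cc$. Then $\Cc(U)=\bigcap_{u\in U}\ker\ell_u$, and for a subcode $\Dc$, the space $\Rsupp(\Dc)^\perp$ consists of the $u$ such that $\ell_u$ vanishes on $\Dc$. Call $U$ \textit{closed} if no $\ell_u$ with $u\notin U$ vanishes on $\Cc(U)$. Every space $\Rsupp(\Dc)^\perp$ is closed.

Let $U$ be closed of dimension $t$. For $u\notin U$, the space $\Cc(U)\cap\ker\ell_u$ is a hyperplane of $\Cc(U)$ which depends only on $u$ modulo $U$. We obtain at most $q^w$ hyperplanes; let $\chi_U$ be their polynomial from Lemma~\ref{LemArr}. A tuple of codewords spans a subcode with rank support $U^\perp$ exactly when it lies in $\Cc(U)$ and in none of these hyperplanes. Since $\Ap^\Cc_w(Q^s)$ counts the $s$-tuples spanning a subcode of weight $w$, we get
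\[ \Ap^\Cc_w=\sum_{U\text{ closed},\ \dim U=t}\chi_U. \]

Next, we bound the number of closed $U$ of dimension $t$ with $\dim_\LL\Cc(U)=k-i$. For such a $U$, the forms $\ell_u$ with $u\in U$ span an $\LL$-space of dimension $i$. Given $p<i$ independent forms among them, the $u\in U$ for which $\ell_u$ lies in their $\LL$-span form a $\KK$-subspace of codimension at least $i-p$ in $U$. Hence at least
\[ \prod_{p=0}^{i-1}\left(q^t-q^{t-i+p}\right)>\frac{q^{ti}}4 \]
tuples $(u_1,\dots,u_i)\in U^i$ give $\LL$-independent forms. Such a tuple determines $\Cc(U)=\bigcap_p\ker\ell_{u_p}$, and so it determines the closed space $U$. There are $q^{ni}$ tuples in $(\KK^n)^i$, so there are at most $4q^{wi}$ such spaces $U$.

For $l\in\itv0k$, the coefficient of $x^{k-l}$ in $\Ap^\Cc_w$ therefore has absolute value at most
\[ \sum_{i=0}^l4q^{wi}\binom{q^w}{l-i}\leq4q^{wl}\sum_{i=0}^l\frac1{(l-i)!}<11\,q^{wk}.\qedhere \]
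\end{proof}

\begin{theorem}\label{ThmUpper}
Let $r\geq2$ and assume that $k(n-k)\leq m\binom r2-3$. If two $[n,k]$ codes over $\FF_{q^m}$ have the same enumerators of orders $1,\dots,r-1$, then they have the same enumerators of all orders.
\end{theorem}

\begin{proof}
Call the codes $\Cc$ and $\Cc'$. By Lemma~\ref{LemPoly}~(3), we may pass to the duals and assume $k\leq n/2$. There is nothing to prove if $k\leq1$, so let $k\geq2$.

Suppose that the conclusion fails, and let $t$ be the largest index such that $P=\Bp^\Cc_t-\Bp^{\Cc'}_t$ is nonzero. We claim that all coefficients of $P$ have absolute value less than $8q^{k(n-k)}$.

Assume first that $t\leq k$. The coefficients of $\Bp^\Cc_t$ and $\Bp^{\Cc'}_t$ lie between $0$ and $\gauss ntq$ by Lemma~\ref{LemPoly}~(1). As $t\leq k\leq n/2$, the claim follows from \eqref{EqGauss}.

Assume now that $t>k$. The relations between the $\Bp$'s and the $\Ap$'s in Lemma~\ref{LemPoly}~(1) are unitriangular. The maximality of $t$ thus gives $\Ap^\Cc_w=\Ap^{\Cc'}_w$ for $w<n-t$, and then $P=\Ap^\Cc_{n-t}-\Ap^{\Cc'}_{n-t}$. By Proposition~\ref{PropCoeff}, its coefficients are bounded by $22\,q^{k(n-k-1)}$. This proves the claim, since $q^k\geq4$.

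On the other hand, $\varphi_r$ divides $P$ in $\ZZ[x]$. The nonzero coefficient of lowest degree in $P$ is then a multiple of $|\varphi_r(0)|=q^{m\binom r2}$. We obtain $q^{m\binom r2}<8q^{k(n-k)}\leq q^{k(n-k)+3}$, contrary to the assumption.
\end{proof}

\begin{example}
For $[11,6]$ codes over $\FF_{q^m}$ with $m\geq33$, the ordinary rank weight distribution determines the whole generalized distribution. For $[100,50]$ codes over $\FF_{q^{100}}$, we have $2500\leq100\binom82-3$, so the first $7$ enumerators determine all $50$.
\end{example}

\section{Codes which differ in a single enumerator}\label{SecTwins}

To show that Theorem~\ref{ThmUpper} is sharp, we look for codes whose arrays $(B^j_t)$ differ in only one entry.

\begin{definition}
Two $[n,k]$ codes $\Cc$ and $\Cc'$ are \textit{$r$-twins} if $B^r_k(\Cc)\neq B^r_k(\Cc')$, and $B^j_t(\Cc)=B^j_t(\Cc')$ for all $(j,t)\neq(r,k)$.
\end{definition}

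\begin{lemma}\label{LemTwins}
If $\Cc$ and $\Cc'$ are $r$-twins, then $W^j_\Cc=W^j_{\Cc'}$ exactly when $j\neq r$. Moreover, their duals are $r$-twins.
\end{lemma}

\begin{proof}
The first statement follows from Proposition~\ref{PropMolina}~(2). Being $r$-twins means that $\Bp^\Cc_t-\Bp^{\Cc'}_t$ is zero for $t\neq k$, and is a nonzero constant times $\varphi_r$ for $t=k$. By Lemma~\ref{LemPoly}~(2), the duals have the same property with $n-k$ in place of $k$.
\end{proof}

\begin{notation}
From now on, $r\geq2$ and vectors are columns. We denote by $\ev_1,\dots,\ev_r$ the standard basis of $\LL^r$, and we set $\ev_i=0$ for $i\notin\itv1r$. We write $E_{i,j}=\ev_i\ev_j^\top$.
\end{notation}

\begin{definition}\label{DefAdm}
Let $\Hc,\Gc$ be $\KK$-subspaces of $\LL^r$, let $\theta\in\LL$, and put
\[ S\defeq\Span_\KK\{\hv\gv^\top\mid\hv\in\Hc,\ \gv\in\Gc\}\subset{\rm M}_r(\LL). \]
The triple $(\Hc,\Gc,\theta)$ is \textit{admissible} if
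\begin{enumerate}[label=(\roman*)]
\item $\LL E_{i,j}\subset S$ for $1\leq i<j\leq r$,
\item $\theta(E_{i,i}-E_{i+1,i+1})\in S$ for $1\leq i<r$,
\item $\theta E_{1,1}\notin S$.
\end{enumerate}
\end{definition}

Condition (i) forces $\dim\Hc\cdot\dim\Gc\geq m\binom r2$. This is how the quantity of Theorem~\ref{ThmUpper} will reappear.

\begin{lemma}\label{LemLocal}
Let $(\Hc,\Gc,\theta)$ be admissible.
\begin{enumerate}
\item Each of $\Hc$ and $\Gc$ spans $\LL^r$ over $\LL$.
\item Let $D,I$ be $\LL$-subspaces of $\LL^r$ with $D\neq\LL^r$ or $I\neq0$. Then there is $M\in S$ such that $(\theta E_{1,1}-M)D\subset I$.
\end{enumerate}
\end{lemma}

\begin{proof}
A matrix of $S$ has its columns in the $\LL$-span of $\Hc$ and its transposed rows in the $\LL$-span of $\Gc$. As $\theta\neq0$ by (iii), item 1 follows from (ii).

By (i) and (ii), the coset $\theta E_{1,1}+S$ contains every sum of some $\theta E_{i,i}$ and a strictly upper triangular matrix. If $D\neq\LL^r$, choose $\vv\neq0$ with $\vv^\top D=0$, and let $v_i$ be its first nonzero entry. The matrix $\theta v_i^{-1}\ev_i\vv^\top$ lies in the coset and vanishes on $D$. If $I\neq0$, choose $\vv\neq0$ in $I$, and let $v_i$ be its last nonzero entry. The matrix $\theta v_i^{-1}\vv\ev_i^\top$ lies in the coset and has its image in $I$.
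\end{proof}

\begin{proposition}\label{PropTwins}
Let $(\Hc,\Gc,\theta)$ be admissible, with $\dim_\KK\Hc=a$ and $\dim_\KK\Gc=b$. Let $H\in{\rm M}_{r\times a}(\LL)$ and $G\in{\rm M}_{r\times b}(\LL)$ have as columns $\KK$-bases of $\Hc$ and $\Gc$. For $Z\in{\rm M}_r(\LL)$, set
\[ \Cc_Z\defeq\{(\xv,G^\top\zv)\mid\xv\in\LL^a,\ \zv\in\LL^r,\ H\xv=Z\zv\}. \]
Then $\Cc=\Cc_0$ and $\Cc'=\Cc_{\theta E_{1,1}}$ are $r$-twins with parameters $[a+b,a]$, and
\[ W^r_\Cc(X,Y)-W^r_{\Cc'}(X,Y)=q^{ab-\dim_\KK S}\,X^b\prod_{p=0}^{a-1}(Y-q^pX). \]
\end{proposition}

\begin{proof}
By Lemma~\ref{LemLocal}~(1), $H$ is surjective and $G^\top$ is injective over $\LL$, so each $\Cc_Z$ has dimension $a$. Note also that $S=\{H\Phi G^\top\mid\Phi\in{\rm M}_{a\times b}(\KK)\}$. Putting $V=U^\perp$, we have
\begin{equation}\label{EqB}
B^j_t(\Cc_Z)=\sum_{\substack{V\subset\KK^a\times\KK^b\\ \dim V=a+b-t}}\gauss{\dim_\LL(\Cc_Z\cap V_\LL)}jQ.
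\end{equation}
We sort the spaces $V$ by their \textit{type} $(V_1,V_2)$, where $V_1=\{\xv\in\KK^a\mid(\xv,0)\in V\}$ and $V_2$ is the projection of $V$ to $\KK^b$. The spaces of type $(V_1,V_2)$ are the
\[ V(\Phi)=\{(\xv+\Phi\yv,\yv)\mid\xv\in V_1,\ \yv\in V_2\},\qquad\Phi\in{\rm M}_{a\times b}(\KK). \]
They all have dimension $\dim V_1+\dim V_2$. Each is obtained from the same number of matrices $\Phi$, because $V(\Phi)=V(\Phi')$ if and only if $(\Phi-\Phi')V_2\subset V_1$.

Fix a type, and put $I=H\,(V_1)_\LL$ and $D=\{\zv\in\LL^r\mid G^\top\zv\in(V_2)_\LL\}$. The space $\Cc_Z\cap V(\Phi)_\LL$ is isomorphic to the space of pairs $(\xv,\zv)\in(V_1)_\LL\times D$ with $H\xv=(Z-H\Phi G^\top)\zv$. Therefore
\begin{equation}\label{EqDim}
\dim_\LL(\Cc_Z\cap V(\Phi)_\LL)=\dim_\LL(\ker H\cap(V_1)_\LL)+\dim_\LL\{\zv\in D\mid(Z-H\Phi G^\top)\zv\in I\}.
\end{equation}

Assume first that $(V_1,V_2)\neq(0,\KK^b)$. The columns of $H$ are $\KK$-independent, and so are those of $G$. Hence, if $V_1\neq0$, then $I\neq0$. If $V_2\neq\KK^b$, a nonzero $\yv\in V_2^\perp$ gives a nonzero vector $G\yv$ orthogonal to $D$, so that $D\neq\LL^r$. In both cases, Lemma~\ref{LemLocal}~(2) provides $\Phi_0$ with $(\theta E_{1,1}-H\Phi_0G^\top)D\subset I$. By \eqref{EqDim}, for all $\Phi$,
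\[ \dim_\LL(\Cc'\cap V(\Phi)_\LL)=\dim_\LL(\Cc\cap V(\Phi-\Phi_0)_\LL). \]
This type thus contributes equally to \eqref{EqB} for the two codes.

The type $(0,\KK^b)$ remains, and it only contributes when $t=a$. Here $\Phi\mapsto V(\Phi)$ is injective, and $\Cc_Z\cap V(\Phi)_\LL$ is isomorphic to $\ker(Z-H\Phi G^\top)$. The contribution to $B^j_a(\Cc_Z)$ is then
\[ \sum_{\substack{D'\subset\LL^r\\ \dim_\LL D'=j}}\#\{\Phi\mid(Z-H\Phi G^\top)D'=0\}. \]
For $D'\neq\LL^r$, Lemma~\ref{LemLocal}~(2) with $I=0$ shows that the sets of matrices $\Phi$ obtained for $Z=0$ and for $Z=\theta E_{1,1}$ are translates of each other. The term $D'=\LL^r$ occurs only for $j=r$. It equals $q^{ab-\dim S}$ for $Z=0$, and it vanishes for $Z=\theta E_{1,1}$ by (iii). So the codes are $r$-twins, and the formula follows from Proposition~\ref{PropMolina}~(2).
\end{proof}

For $r=2$, a direct choice of $\Hc$ and $\Gc$ comes very close to Theorem~\ref{ThmUpper}.

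\begin{theorem}\label{ThmTwo}
Assume that $n\leq m$, $\min(k,n-k)\geq3$ and $(k-2)(n-k-2)\geq m$. Then there exist $2$-twins with parameters $[n,k]$ over $\FF_{q^m}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{LemTwins}, we may assume $k\geq n-k$. Write $\LL=\KK(\alpha)$. Let $F_1=\Span_\KK(1,\alpha,\dots,\alpha^{k-3})$, and let $F_2\subset\LL$ be a $\KK$-subspace of dimension $n-k-2$ containing $\alpha^{(k-2)j}$ for $0\leq j<n-k-2$. The products $xy$ with $x\in F_1$ and $y\in F_2$ span $\LL$.

The spaces $F_1+\alpha^{-1}F_1$ and $F_2+\alpha F_2$ have dimensions at most $k-1$ and $2(n-k-2)\leq n-4$. Both are proper in $\LL$, so we can choose $\theta$ outside their union. Put $\hv=\theta\alpha\ev_1+\alpha\ev_2$ and $\gv=\alpha^{-1}\ev_1-\theta\alpha^{-1}\ev_2$, and set
\[ \Hc=F_1\ev_1\oplus\KK\ev_2\oplus\KK\hv,\qquad\Gc=F_2\ev_2\oplus\KK\ev_1\oplus\KK\gv. \]
These spaces have dimensions $k$ and $n-k$, and (i) holds by the choice of $F_1$ and $F_2$. Modulo $\LL E_{1,2}$, the products of their generators are as follows, where $x\in F_1$ and $y\in F_2$:
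\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
 & y\ev_2^\top & \ev_1^\top & \gv^\top\\ \hline
x\ev_1 & 0 & xE_{1,1} & \alpha^{-1}xE_{1,1}\\
\ev_2 & yE_{2,2} & E_{2,1} & \alpha^{-1}E_{2,1}-\theta\alpha^{-1}E_{2,2}\\
\hv & \alpha yE_{2,2} & \theta\alpha E_{1,1}+\alpha E_{2,1} & \theta E_{1,1}+E_{2,1}-\theta E_{2,2}
\end{array}
\]
Subtracting the central entry from the last one gives (ii).

Choose $\KK$-linear forms $\lambda_1,\lambda_2$ on $\LL$ vanishing on $F_1+\alpha^{-1}F_1$ and $F_2+\alpha F_2$ respectively, with $\lambda_1(\theta)=\lambda_2(\theta)=1$. Since $m\geq3$, there is a form $\lambda_3$ with
\[ \lambda_3(1)=0,\qquad\lambda_3(\alpha^{-1})=\lambda_2(\theta\alpha^{-1}),\qquad\lambda_3(\alpha)=-\lambda_1(\theta\alpha). \]
The form $M\mapsto\lambda_1(M_{1,1})+\lambda_2(M_{2,2})+\lambda_3(M_{2,1})$ vanishes on $\LL E_{1,2}$ and on each entry of the table, hence on $S$. It takes the value $1$ at $\theta E_{1,1}$, so (iii) holds. We conclude by Proposition~\ref{PropTwins}.
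\end{proof}

\begin{remark}
By Theorem~\ref{ThmUpper}, the ordinary rank weight distribution determines the generalized one whenever $n\leq2\sqrt{m-3}$. By Theorem~\ref{ThmTwo} with $k=\lceil n/2\rceil$, it fails to do so whenever $2\sqrt m+4\leq n\leq m$. The first length at which it fails is therefore $2\sqrt m+O(1)$, for every $q$.
\end{remark}

\begin{example}
Let $q$ be arbitrary and let $\FF_{q^{12}}=\FF_q(\alpha)$. For $[n,k]=[11,6]$, the spaces $F_1+\alpha^{-1}F_1$ and $F_2+\alpha F_2$ are spanned by the powers of $\alpha$ with exponents in $\itv{-1}3$ and in $\{0,1,4,5,8,9\}$. We may take $\theta=\alpha^6$, which gives
\[ H=\begin{pmatrix}1&\alpha&\alpha^2&\alpha^3&0&\alpha^7\\0&0&0&0&1&\alpha\end{pmatrix},\qquad
G=\begin{pmatrix}0&0&0&1&\alpha^{-1}\\1&\alpha^4&\alpha^8&0&-\alpha^5\end{pmatrix}. \]
The table of products shows that $\dim_\KK S=12+5+6+4=27$. The two codes of Proposition~\ref{PropTwins} share their enumerators of orders $1,3,4,5,6$, whereas
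\[ W^2_\Cc(X,Y)-W^2_{\Cc'}(X,Y)=q^3X^5\prod_{p=0}^5(Y-q^pX). \]
In particular, $\Cc$ has $q^3$ more subcodes of dimension $2$ and weight $5$ than $\Cc'$.
\end{example}

\section{On the sharpness of the upper bound}\label{SecSharp}

For general $r$, we need an admissible triple with $\dim\Hc\cdot\dim\Gc$ close to $m\binom r2$. The products $\hv\gv^\top$ must then fill the strictly upper triangular matrices and span little else.

\begin{notation}
Let $s,T,\beta,f$ be positive integers, put $\mu=\beta^T$, and assume that
\begin{equation}\label{EqParam}
sT\geq r-1,\qquad\beta\geq\max(2,T),\qquad m\geq\mu(f+4)+27.
\end{equation}
We set
\[ d=5+\mu(f+1),\qquad d'=m-8-d,\qquad\gamma^*=d'-6-2\mu, \]
so that $d'\geq3\mu+14$ and $0\leq\gamma^*\leq m-\mu f$. Let $\Gamma$ consist of $\gamma^*$ and the multiples of $\mu f$ in $\itv0{\gamma^*}$.

Write $\LL=\KK(\alpha)$. The powers $\alpha^c$ with $c\in\itv{-7}{m-8}$ form a $\KK$-basis of $\LL$. Let $\lambda:\LL\to\KK$ be the coordinate of $\alpha^1$ in this basis. For $l\in\itv1T$, put
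\[ \alpha_l=\alpha^{\beta^{l-1}},\qquad\Omega_l=\Big\{\prod_{l'\in\itv1T\setminus\{l\}}\alpha_{l'}^{c_{l'}}\ \Big|\ c_{l'}\in\itv0\beta\Big\}. \]
\end{notation}

\begin{definition}\label{DefHG}
Let $\Hc\subset\LL^r$ be the $\KK$-span of the following vectors:
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item $\alpha^c\ev_i$, for $i\in\itv1r$ and $c\in\{-4,-1,d\}$;
\item $\hv_i=\ev_i+\alpha\ev_{i-1}$, for $i\in\itv1r$;
\item $\hv_{p,x,y}=\alpha^{5+\mu y}\sum_{l=1}^T\alpha_l^x\,\ev_{(l-1)s+p}$, for $p\in\itv1s$, $x\in\itv0{\beta+T-2}$ and $y\in\itv0{f-1}$.
\end{enumerate}
Let $\Gc\subset\LL^r$ be the $\KK$-span of the following vectors:
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item $\alpha^c\ev_j$, for $j\in\itv1r$ and $c\in\{-3,-2,-1,3,4\}\cup\itv6{\mu+14}\cup\itv{d'-3\mu}{d'}$;
\item $\gv_j=\ev_j-\alpha\ev_{j+1}$, for $j\in\itv1r$;
\item $\alpha^{6+\gamma}\omega\,\ev_j$, for $\gamma\in\Gamma$, $l\in\itv1T$, $\omega\in\Omega_l$ and $(l-1)s+1<j\leq r$.
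\end{enumerate}
\end{definition}

The third families produce most of the upper triangle. The first ones supply the powers of $\alpha$ near the two ends of the basis, and the second ones link the diagonal entries.

\begin{lemma}\label{LemOrth}
We have $\lambda(\hv^\top\gv)=0$ for all $\hv\in\Hc$ and $\gv\in\Gc$.
\end{lemma}

\begin{proof}
It suffices to treat the generators. Each of their nonzero entries is given in the form $\pm\alpha^c$, and we follow the exponents $c$. In (H3), we have $x\beta^{l-1}\leq2\mu$, so the exponents lie in $\itv5d$. The elements of $\Omega_l$ have exponents at most $\beta(1+\beta+\dots+\beta^{T-1})\leq2\mu$, so the exponents in (G3) lie in $\itv6{d'}$. Thus the exponents lie in
\[ \{-4,-1\}\cup\itv5d\ \text{ for (H1), (H3)},\qquad\{-3,-2,-1,3,4\}\cup\itv6{d'}\ \text{ for (G1), (G3)}, \]
and in $\{0,1\}$ for (H2) and (G2).

The sum of an exponent from $\Hc$ and an exponent from $\Gc$ lies in $\itv{-7}{m-8}$. By inspection, it can equal $1$ only if the vectors come from (H2) and (G2). In that case, the coefficient of $\alpha$ in $\hv_i^\top\gv_j$ is $\ev_{i-1}^\top\ev_j-\ev_i^\top\ev_{j+1}$. For $i,j\in\itv1r$, both terms equal $1$ if $i=j+1$, and both vanish otherwise.
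\end{proof}

\begin{proposition}\label{PropAdm}
The triple $(\Hc,\Gc,\alpha)$ is admissible. Moreover,
\[ \dim_\KK\Hc\leq\kappa f+4r,\qquad\dim_\KK\Gc\leq\kappa'\Big(\frac mf+\mu\Big)+r(4\mu+16), \]
where $\kappa=s(\beta+T-1)$ and $\kappa'=\dfrac{sT(T+1)(\beta+1)^{T-1}}{2\mu}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{LemOrth}, the form $M\mapsto\lambda(\tr M)$ vanishes on $S$. It takes the value $1$ at $\alpha E_{1,1}$, which proves (iii).

Consider the products of (H1) with (G1). The exponent $-4$ in (H1) yields the sums $-7,-6,-5,-1,0$ and all of $\itv2{\mu+10}$. The exponent $-1$ yields $-4,-3,-2$, and the exponent $d$ yields $\itv{m-8-3\mu}{m-8}$. Hence, for all $i,j$,
\begin{equation}\label{EqEnds}
\alpha^cE_{i,j}\in S\quad\text{for }c\in\itv{-7}0\cup\itv2{\mu+10}\cup\itv{m-8-3\mu}{m-8}.
\end{equation}
Next, we have
\[ \hv_i\gv_j^\top=E_{i,j}+\alpha(E_{i-1,j}-E_{i,j+1})-\alpha^2E_{i-1,j+1}. \]
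By \eqref{EqEnds}, it follows that $\alpha(E_{i-1,j}-E_{i,j+1})\in S$ for $i,j\in\itv1r$. The case $j=i-1$ is (ii). Since $E_{0,j}=0$, an induction on $i$ also gives
\begin{equation}\label{EqOne}
\alpha E_{i,j}\in S\quad\text{for }i<j.
\end{equation}

Now fix $1\leq i<j\leq r$, and write $i=(l-1)s+p$ with $l\in\itv1T$ and $p\in\itv1s$. Then $j>(l-1)s+1$. The polynomial
\[ \Delta(z)=\prod_{l'\neq l}\big(z^{\beta^{l-1}}-z^{\beta^{l'-1}}\big)\in\KK[z] \]
has leading coefficient $\pm1$ and degree $\delta\leq(T-1)\beta^{T-1}<\mu$. Let $u\in\itv0{\mu-1}$ have the expansion $u=\sum_{l'=1}^Tu_{l'}\beta^{l'-1}$ in base $\beta$, and consider
\[ F(z)=z^{u_l}\prod_{l'\neq l}\alpha_{l'}^{u_{l'}}(z-\alpha_{l'})=\sum_{x=0}^{\beta+T-2}F_xz^x. \]
Each $F_x$ is a $\KK$-linear combination of elements of $\Omega_l$, so $\alpha^{6+\gamma}F_x\ev_j\in\Gc$ for $\gamma\in\Gamma$. Moreover, $F(\alpha_{l'})=0$ for $l'\neq l$, and $F(\alpha_l)=\alpha^u\Delta(\alpha)$. Therefore $S$ contains
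\[ \sum_{x=0}^{\beta+T-2}\hv_{p,x,y}\big(\alpha^{6+\gamma}F_x\ev_j\big)^\top=\alpha^{11+\gamma+\mu y}\sum_{l'=1}^TF(\alpha_{l'})E_{(l'-1)s+p,\,j}=\alpha^{11+\gamma+\mu y+u}\Delta(\alpha)E_{i,j}. \]
The integers $\gamma+\mu y+u$ cover $\itv0{\gamma^*+\mu f-1}$, and $10+\gamma^*+\mu f=m-9-3\mu$. So
\begin{equation}\label{EqMiddle}
\alpha^c\Delta(\alpha)E_{i,j}\in S\quad\text{for }c\in\itv{11}{m-9-3\mu}.
\end{equation}
We deduce by induction on $c$ that $\alpha^cE_{i,j}\in S$ in the same range. For $c\leq\mu+10$, this is \eqref{EqEnds}. For larger $c$, we apply \eqref{EqMiddle} to $c-\delta$: the element $\alpha^{c-\delta}\Delta(\alpha)$ is $\pm\alpha^c$ plus a $\KK$-linear combination of powers with exponents in $\itv{11}{c-1}$. Together with \eqref{EqEnds} and \eqref{EqOne}, this covers every $c\in\itv{-7}{m-8}$, which proves (i).

It remains to count the generators. The families (H1), (H2) and (H3) have at most $3r$, $r$ and $\kappa f$ elements. The families (G1) and (G2) have at most $r(4\mu+15)$ and $r$ elements. In (G3), the number of pairs $(l,j)$ is at most $\sum_{l=1}^T(sT-(l-1)s)=sT(T+1)/2$. Finally, $\#\Omega_l\leq(\beta+1)^{T-1}$ and $\#\Gamma\leq\gamma^*/(\mu f)+2\leq m/(\mu f)+1$.
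\end{proof}

A suitable choice of the parameters now gives the main result.

\begin{theorem}\label{ThmMain}
There are absolute constants $c_0,m_0>0$ with the following property. Let $q$ be a prime power, let $m\geq m_0$, and put $\varepsilon_m=c_0\log\log m/\log m$. Let $r\geq2$, $n\leq m$ and $k$ satisfy
\[ \min(k,n-k)\geq r(\log m)^3\qquad\text{and}\qquad k(n-k)\geq(1+\varepsilon_m)\,m\binom r2. \]
Then there exist $r$-twins with parameters $[n,k]$ over $\FF_{q^m}$. In particular, the enumerators of these two codes agree in every order except $r$, and the same holds for their duals.
\end{theorem}

\begin{proof}
Put $k'=n-k$. By Lemma~\ref{LemTwins}, we may assume $k\leq k'$. Then $k'^2\geq m\binom r2\geq mr^2/4$, so $k'\geq r\sqrt m/2$. In this proof, $m$ is large and all implied constants are absolute.

Let $\tau$ be the largest integer with $\tau^{8\tau}\leq m$. Then $2\leq\tau\leq\log m$ and $1/\tau=O(\log\log m/\log m)$. We choose
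\[ \beta=\tau^2,\qquad s=\Big\lceil\frac{r-1}\tau\Big\rceil,\qquad T=\Big\lceil\frac{r-1}s\Big\rceil. \]
We have $T\leq\tau$ and $\mu\leq\tau^{2\tau}\leq m^{1/4}$, and the first two conditions of \eqref{EqParam} hold. From $s-1\leq(r-1)/\tau$ and $sT\leq(r-1)+(s-1)$, we get
\[ sT\leq(r-1)\Big(1+\frac1\tau\Big),\qquad s(T+1)\leq r+2(s-1)\leq r\Big(1+\frac2\tau\Big). \]
Consequently,
\begin{equation}\label{EqKappa}
\kappa\kappa'=\frac{s^2T(T+1)}2\Big(1+\frac{T-1}\beta\Big)\Big(1+\frac1\beta\Big)^{T-1}\leq\binom r2\exp(5/\tau).
\end{equation}
We also have $\kappa\leq2r\tau^2$ and, since $T(T+1)\leq2\beta$, we have $\kappa'\leq s(1+1/\beta)^{T-1}\leq2r$.

Set $b=k'-22r\mu$ and $f=\lceil\kappa'm/b\rceil$. Then
\[ b\geq k'(1-44m^{-1/4})\geq r\sqrt m/4, \]
so $1\leq f\leq8\sqrt m+1$. Hence $\mu(f+4)+27=O(m^{3/4})$, and the last condition of \eqref{EqParam} holds. Proposition~\ref{PropAdm} gives an admissible triple $(\Hc,\Gc,\alpha)$ with
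\[ \dim\Gc\leq b+2r\mu+r(4\mu+16)\leq k'. \]
Furthermore, $\kappa+4r\leq6r\tau^2\leq6k/\tau$, because $k\geq r(\log m)^3\geq r\tau^3$. Using \eqref{EqKappa} and the assumption on $kk'$, we find
\[ \dim\Hc\leq\frac{\kappa\kappa'm}b+\kappa+4r\leq k\left(\frac{\exp(5/\tau)}{(1-44m^{-1/4})(1+\varepsilon_m)}+\frac6\tau\right). \]
The factor of $k$ is $(1+O(1/\tau))/(1+\varepsilon_m)+6/\tau$. It is at most $1$ if $c_0$, and then $m_0$, are chosen large enough. Thus $\dim\Hc\leq k$.

We finally adjust the dimensions. The $\KK$-bilinear form $(\hv,\gv)\mapsto\lambda(\hv^\top\gv)$ is nondegenerate on $\LL^r$, which has dimension $mr\geq k+k'$ over $\KK$. By Lemma~\ref{LemOrth}, $\Hc$ and $\Gc$ are orthogonal for this form. We can therefore enlarge $\Hc$ to dimension $k$ inside the orthogonal of $\Gc$, and then enlarge $\Gc$ to dimension $k'$ inside the orthogonal of the new $\Hc$. Conditions (i) and (ii) persist since $S$ can only grow. Condition (iii) persists since $\lambda\circ\tr$ still vanishes on $S$. Proposition~\ref{PropTwins} and Lemma~\ref{LemTwins} complete the proof.
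\end{proof}

\begin{notation}
Let $R_q(n,k,m)$ be the least integer $R\geq1$ such that any two $[n,k]$ codes over $\FF_{q^m}$ with the same enumerators of orders $1,\dots,R$ have the same enumerators of all orders.
\end{notation}

\begin{corollary}\label{CorNumber}
Let $0<k<n$ and put $\rho=\sqrt{2k(n-k)/m}$. If $m\geq6$, then $R_q(n,k,m)\leq\lceil\rho\rceil$. If moreover $m\geq m_0$, $n\leq m$ and $\min(k,n-k)\geq2(\log m)^6$, then
\[ \left\lfloor\frac{\rho}{\sqrt{1+\varepsilon_m}}\right\rfloor\leq R_q(n,k,m)\leq\lceil\rho\rceil, \]
and $r$-twins with parameters $[n,k]$ exist for every integer $r$ with $2\leq r\leq\rho/\sqrt{1+\varepsilon_m}$.
\end{corollary}

\begin{proof}
For $R=\lceil\rho\rceil$, we have $m\binom{R+1}2\geq m\rho^2/2+m/2\geq k(n-k)+3$, so Theorem~\ref{ThmUpper} gives the upper bound.

Let $k_0=\min(k,n-k)$ and $2\leq r\leq\rho/\sqrt{1+\varepsilon_m}$. Since $n\leq m$, we have $r\leq\rho\leq\sqrt{2k_0}$, so $r(\log m)^3\leq k_0$. We also have $(1+\varepsilon_m)m\binom r2\leq m\rho^2/2=k(n-k)$. Theorem~\ref{ThmMain} gives $r$-twins, whence $R_q(n,k,m)\geq r$. If there is no such $r$, the lower bound is at most $1$ and holds by definition.
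\end{proof}

\begin{example}
Let $n=m\to\infty$ and $k/n\to\eta$ with $0<\eta<1$. Then, uniformly in $q$,
\[ R_q(n,k,n)=(1+o(1))\sqrt{2\eta(1-\eta)\,n}, \]
which is $(1+o(1))\sqrt{n/2}$ at rate $1/2$. By \cite[Theorem 4.4]{GLJ}, this is also the number of initial enumerators needed to determine the Whitney function of the associated $q$-matroid.
\end{example}

\begin{remark}
Some condition on $\min(k,n-k)$ is necessary in Theorem~\ref{ThmMain}: by Lemma~\ref{LemTwins}, $r$-twins can only exist if $k\geq r$ and $n-k\geq r$. We do not know whether the factor $(\log m)^3$ can be removed, nor the smallest possible order of magnitude of $\varepsilon_m$.
\end{remark}

\end{document}
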